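# Gibbsian Content Caching from a Finite Window of Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how long a cellular network must remember its requests in order to place contents by Gibbs sampling. We consider finitely many base stations with overlapping cells and Poisson requests of unknown rates. The inverse temperature $\beta$ multiplies a hit rate, so it is a duration and can be compared with the length $W$ of the observation window. We first run the Gibbs sampler on rates measured in the window, and study its long-run hit rate as $\beta,W\to\infty$. The worst-case ratio to the optimum is $1$ if $\beta/W\to0$, and exactly $1/2$ otherwise. The bad networks have caches of size one and cells of unrestricted shape. The same loss affects every local rule that readily adopts the best content and makes clear mistakes exponentially rarely. Next, we show that a memoryless rule using disjoint windows can sample the Gibbs distribution exactly if and only if $\beta\le W$. Finally, when every cell has a region covered by no other, we give a rule that changes the real caches only on misses, forgets each request within time $\beta$, and converges to the Gibbs distribution.

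## I. Introduction

Caching at base stations (BSs) reduces the load on the backhaul of a cellular network. When cells overlap, the value of a cached copy depends on what the neighbouring BSs store, and greedy updates can stop at a poor placement. Chattopadhyay, Błaszczyszyn and Keeler [1] addressed this by Gibbs sampling. In the long run their algorithm visits a placement $B$ with probability proportional to $e^{\beta h(B)}$, where $h(B)$ is the cache hit rate. When the popularities and the cell topology are unknown, they substitute estimates that converge almost surely.

A network whose demand may change has to forget old requests. It will therefore use a window of some finite length $W$, and its estimates will keep fluctuating. One might expect this noise to be harmless, since the sampler is deliberately random and the estimates improve as $W$ grows.

*We show that the outcome is decided by the ratio of the two durations $\beta$ and $W$. Empirical rates lead to an optimal placement on every network if and only if $\beta/W\to0$. If $\beta$ is any fixed fraction of $W$, there are networks where almost all requests could be hits, but only about half are. A different rule, which deliberately favours the cached content, remains exact up to $\beta=W$, and no memoryless rule is exact beyond that.*

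### A. Related Work

The placement problem was introduced in [2]. The authors of [3] treat it as a potential game with known popularities. The papers [4] and [5] propose variants of LRU that need no popularity estimates. They prove local and global optimality, respectively, under the characteristic time and exponentialization approximations. Their lazy rule protects a copy that has recently been the only one able to serve a request. Our exact rules use this idea, but are analysed without approximation and with hard cache capacities.

For annealing with noisy energies, the guarantees in [6] and [8] require errors of at most the order of the temperature. Here this corresponds to $W$ of order $\beta^2$ or more. The authors of [7] use sample sizes that grow exponentially in $\beta$. The paper [9] proposes to use the sampling noise itself as the temperature.

It is known that state-dependent noise can change which equilibrium is selected; see [10] for games and [11] for the physical mechanism. The authors of [12] measure the resulting loss by the price of stochastic anarchy. The closest negative result is in [13]: an inexact minibatch Metropolis rule can be far from its target distribution on a specially built chain. Our negative result concerns the hit rate of a fixed caching network as the sample size tends to infinity. It gives both the exact threshold and the exact loss.

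Exact sampling from noisy energies is achieved for Gaussian noise in [14], and with Poisson auxiliary variables in [13], [15]. Our Algorithm 2 belongs to the latter family. The lower bound in [13] holds up to a constant factor and assumes a spectral gap guarantee. In our observation model the bound is exact, and it needs neither such a guarantee nor reversibility. Algorithm 3 uses the representation of an area interaction by covered Poisson points [16].

### B. Organization and Our Contribution

- Section II describes the system model.
- Section III states the dichotomy between $1$ and $1/2$ for empirical Gibbs sampling.
- Section IV establishes the loss of one half for a general class of local rules. This is the main result.
- Section V shows that $\beta=W$ is the threshold for exact sampling from disjoint windows.
- Section VI gives an exact sampler that acts directly on the real caches.
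- Section VII concludes. The longer proofs are in the appendices.

## II. System Model and Notation

### A. Network and Request Model

We use the model of [1]. There are $N$ BSs, whose cells are arbitrary planar sets of finite area. For a nonempty set $s$ of BSs, let $\mathcal C(s)$ be the region covered by exactly the BSs in $s$. Any nonnegative areas $|\mathcal C(s)|$ can occur. A BS is *isolated* if its cell meets no other cell.

There are $M$ contents. Content $i$ is requested according to a Poisson process of intensity $\lambda_i>0$ per unit time and area. Thus requests of *type* $x=(i,s)$ form independent Poisson processes of rates $\lambda_x=\lambda_i|\mathcal C(s)|$. Let $\Lambda=\sum_x\lambda_x>0$.

### B. Content Caching and Hit Rate

A configuration $B\in\mathcal B$ assigns to each BS $j$ a set $B_j$ of $K$ contents, where $1\le K<M$. It *serves* the type $(i,s)$ if $i\in B_j$ for some $j\in s$. The hit rate $h(B)$ is the total rate of the served types. We write
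$$h^*=\max_B h(B),\qquad \pi_\beta(B)=e^{\beta h(B)}/Z_\beta ,$$
where $Z_\beta$ is the normalizing constant.

The *marginal rate* of content $i$ at BS $j$ is
$$a_i=a_i(j,B)=\sum_{s\ni j}\lambda_{(i,s)}\,\mathbf 1\{i\notin B_k\text{ for all }k\in s\setminus\{j\}\}.$$
It does not depend on $B_j$. Moreover, $h(B)$ equals $\sum_{i\in B_j}a_i$ plus a term that does not depend on $B_j$. A *best response* of BS $j$ is a choice of $B_j$ maximizing this sum.

### C. Request Windows

Let $W$ and $m=m(W)$ be integers with $1\le m\le W$. Update $t=1,2,\dots$ takes place at time $tW/m$ and uses the requests of the preceding $W$ time units. The case $m=1$ gives disjoint windows. The case $m=W$ gives a sliding window with one update per slot.

Let $V(t)$ be the configuration after update $t$, with $V(0)$ fixed arbitrarily. At update $t$, an independently and uniformly chosen BS $j$ forms the counts $n=(n_1,\dots,n_M)$. Here $n_i$ is the number of requests in the window whose types contribute to $a_i(j,V(t-1))$.

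We denote by $\mu_W$ any limit point of $T^{-1}\sum_{t<T}\mathbf P(V(t)=\cdot)$ as $T\to\infty$. The long-run hit rate is $\mu_W(h)=\sum_B\mu_W(B)h(B)$. Our statements hold for every initial configuration and every limit point.

## III. Cache Update via Empirical Gibbs Sampling

The sampler of [1] chooses $B_j=S$ with probability proportional to $\exp(\beta\sum_{i\in S}a_i)$. Replacing $a_i$ by $n_i/W$ gives the following rule.

> **Algorithm 1.** The chosen BS stores the $K$-set $S$ with probability proportional to $\exp\big(\frac{\beta}{W}\sum_{i\in S}n_i\big)$. If $\beta=\infty$, it chooses uniformly among the sets maximizing $\sum_{i\in S}n_i$.

For $\beta=\infty$, this is the least-frequently-used (LFU) policy applied to the requests that no neighbour can serve.

**Theorem 1.** *Let $\beta=\beta(W)\to\infty$ as $W\to\infty$, the value $\infty$ being allowed. Under Algorithm 1, for any $m(W)$,*
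$$\inf_{\text{networks}}\ \liminf_{W\to\infty}\frac{\mu_W(h)}{h^*}=\begin{cases}1&\text{if }\beta/W\to0,\\[2pt] 1/2&\text{otherwise.}\end{cases}$$
*The infimum is over all $N$, $M$, $K$, cells and intensities.*

*Proof:* See Appendix C. The upper bound $1/2$ comes from Theorem 2 below. ∎

**Remark 1.** The first case is the expected one. Under the logarithmic schedule of [1], windows with $W_t/\beta_t\to\infty$ give estimates that converge almost surely, as assumed there. The second case says that a window only a constant factor longer than $\beta$ has the same worst-case guarantee as greedy local search.

## IV. Loss of Hit Rate under Local Rules

### A. Responsive and reliable rules

In this section $K=1$. A *local rule* specifies, for each $M$ and $W$, the probability $\phi_W(i'\mid i,n)$ that a BS holding $i$ and observing $n$ switches to $i'\ne i$. Put
$$P_W(i,i';a)=\mathbf E\,\phi_W(i'\mid i,n),$$
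where the $n_k$ are independent Poisson variables with means $Wa_k$. Limits in $W$ may be taken along any fixed subsequence.

- The rule is *responsive* if $W^{-1}\log P_W(i,i';a)\to0$ whenever $a_{i'}>a_k$ for all $k\ne i'$.
- The rule is *reliable* if, for each $M$ and $\rho\in(0,1)$, there is $\kappa(\rho)>0$ such that
$$\limsup_{W\to\infty}W^{-1}\log P_W(i,i';a)\le-\kappa(\rho)\,a_i\qquad\text{whenever }a_{i'}\le\rho a_i .$$

The first property says that adopting the best content is not exponentially unlikely. The second says that a switch to a clearly worse content is exponentially unlikely in the expected count of the current one. Algorithm 1 has both properties when $\beta/W$ is bounded away from zero (Appendix C).

**Theorem 2.** *Fix a responsive and reliable local rule, any $m(W)$, and $\epsilon>0$. There is a network with $K=1$, not depending on $W$, such that*
$$h^*\ge(1-\epsilon)\Lambda\qquad\text{and}\qquad\limsup_{W\to\infty}\mu_W(h)\le\left(\tfrac12+\epsilon\right)\Lambda .$$

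*Proof:* See Appendix B. ∎

In particular, the miss rate can exceed its optimal value by an arbitrarily large factor.

### B. The mechanism

A BS with heavy traffic has difficulty resolving a small difference between two large rates. It therefore behaves as if it were hotter than its neighbours. To quantify this, define the *cost* of a move to a content $i'$ with $a_{i'}>0$ as
$$\big(\max_k a_k-a_{i'}\big)^2/a_{i'} .$$
Best responses, including tied ones, have cost zero.

**Lemma 1.** *Under a responsive rule, a move of cost $d$ satisfies $P_W(i,i';a)\ge e^{-dW-o(W)}$.*

*Proof:* Let $g=\max_ka_k-a_{i'}$ and $\delta>0$. Obtain $a'$ from $a$ by adding $g+\delta$ to coordinate $i'$. Under $a$, the likelihood ratio of the two Poisson laws has second moment $\exp(W(g+\delta)^2/a_{i'})$. The Cauchy–Schwarz inequality gives
$$P_W(i,i';a')^2\le P_W(i,i';a)\,e^{W(g+\delta)^2/a_{i'}} .$$
The left side is $e^{-o(W)}$ by responsiveness. Now let $\delta\downarrow0$. ∎

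Cheap mistakes of a busy BS can push the other BSs into a configuration that they cannot cheaply leave. The next lemma makes this precise.

**Lemma 2.** *Fix a responsive and reliable rule, and a network with an isolated BS. Let $\Phi:\mathcal B\to\mathbb Z$ have maximum $\Phi^*$ and not depend on the cache of that BS. Suppose that, for some $\rho\in(0,1)$, $\alpha>0$ and $D<\kappa(\rho)\alpha$:*

*(a) every move $i\to i'$ of one BS that decreases $\Phi$ has $a_i\ge\alpha$ and $a_{i'}\le\rho a_i$;*

*(b) from every $B$ with $\Phi(B)<\Phi^*$, some sequence of moves of total cost at most $D$ leads to a larger value of $\Phi$.*

*Then, after all $\lambda_i$ are multiplied by a sufficiently large constant, $\mu_W(\Phi=\Phi^*)\to1$.*

*Proof:* See Appendix A. ∎

### C. An example with circular cells

Take two equally popular contents. Five discs of a large common area $A$ form a ring, with overlap areas
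$$w_{12}=2,\quad w_{23}=5,\quad w_{34}=3,\quad w_{45}=6,\quad w_{51}=7$$
and no other overlaps. Their centres can be placed on a nearly regular pentagon. Disc 6 meets only disc 2, in area $4$, and has remaining area $H$. Disc 7 is isolated.

Since the ring is odd, some adjacent pair stores the same content. In an optimal configuration the only such pair is $\{1,2\}$. Let $\Phi=1$ if the only such pair in the ring is $\{3,4\}$, and $\Phi=0$ otherwise.

Take $\lambda_1=\lambda_2=1$. When $\Phi=1$, every move in the ring loses at least $2$, whatever BS 6 stores. So (a) holds with $\alpha=A-4$ and $\rho=1-2/A$.

For (b), let $i$ be the content of BS 1 and $i'$ the other content. Move BS 6 to $i$, at cost at most $16/H$. The successive best responses of BSs $5,4,2,3$ are then $i',i,i',i$, which gives $\Phi=1$.

Hence, for large $H$ and large intensities, the rule concentrates on suboptimal configurations. The loss here is small. Reaching $1/2$ takes the larger construction of Appendix B.

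**Remark 2.** Ties are not responsible for Theorem 2. In Appendix B the inequalities of Lemma 2 hold strictly, so they survive small changes of the intensities and areas that keep one BS isolated. We may therefore make the popularities distinct and give every BS a private region of small generic area, which makes the optimum unique. The network then satisfies Assumptions 1 and 3 of [1].

## V. Exact Gibbs Sampling from Disjoint Windows

We return to general $K$ and take $m=1$. Let $0<\beta\le W$ and $\gamma=1-\beta/W$, with the convention $0^0=1$.

> **Algorithm 2.** The chosen BS $j$ picks $i\in B_j$ and $i'\notin B_j$ uniformly. It retains each of the $n_{i'}$ requests for $i'$ independently with probability $\gamma$, leaving $n'$ of them. It replaces $i$ by $i'$ with probability $\gamma^{\max(n_i-n',\,0)}$.

**Theorem 3.** *Under Algorithm 2, $V(t)$ is an irreducible Markov chain, reversible with respect to $\pi_\beta$. If $a=a_i$ and $b=a_{i'}$, the replacement probability $Q(a,b)$ satisfies*
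$$\tfrac12\,e^{-(a+b)\beta^2/W}\le\frac{Q(a,b)}{\min\{1,e^{\beta(b-a)}\}}\le1 .$$

*Proof:* The variables $n_i$ and $n'$ are independent Poisson with means $Wa$ and $\gamma Wb$. Hence
$$e^{\beta a}Q(a,b)=e^{-\gamma W(a+b)}\sum_{k,l\ge0}\frac{(Wa)^k(Wb)^l}{k!\,l!}\,\gamma^{\max(k,l)}. \tag{1}$$
The right side is positive and symmetric in $a,b$. The replacement changes $h$ by $b-a$ and leaves the marginal rates at $j$ unchanged. This gives irreducibility and detailed balance.

Let $p$ and $p'$ be the laws of independent Poisson pairs with means $(Wa,\gamma Wb)$ and $(\gamma Wa,Wb)$. Equation (1) reads $Q(a,b)=\sum\min\{p,e^{\beta(b-a)}p'\}$, which gives the upper bound. The lower bound follows from
$$\sum\min\{p,p'\}\ge\tfrac12\Big(\sum\sqrt{pp'}\Big)^2=\tfrac12e^{-W(a+b)(1-\sqrt\gamma)^2}$$
and $1-\sqrt\gamma\le\beta/W$. ∎

At $\beta=W$, the selected copy is replaced exactly when no request in the window needed it.

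**Remark 3.** For $K=1$ and $\beta$ a fixed fraction of $W$, Algorithm 2 is reliable and asymptotically optimal. By Theorem 2, it is not responsive. So with disjoint windows, any two of responsiveness, reliability and optimality on every network can be achieved, but not all three.

For the converse, call a rule *memoryless* if it draws $V(t)$ using only $V(t-1)$ and the types and relative arrival times of the requests in the current window. Such a rule may be centralized and nonreversible, and may change many caches at once.

**Theorem 4.** *Fix $N,M,K,W,\beta$ and a family $\mathcal S$ of coverage sets that contains a singleton $\{j\}$. Suppose that one memoryless rule with disjoint windows has $\pi_\beta$ as its unique stationary distribution, for all $(\lambda_i)$ and $(|\mathcal C(s)|)_{s\in\mathcal S}$ in a nonempty open set of positive parameters. Then $\beta\le W$.*

*Proof:* Given the vector $\nu=(\nu_x)$ of counts by type, the law of the arrival times does not depend on the parameters. So the transition probabilities have the form
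$$P(B,B')=e^{-W\Lambda}\sum_\nu\psi(B,B';\nu)\prod_x\frac{(W\lambda_x)^{\nu_x}}{\nu_x!},$$
with $\psi\in[0,1]$ free of the parameters. These are entire functions of the parameters.

Let $F=\{B:1\in B_j\}$. The balance equation
$$\sum_{B\in F,\,B'\notin F}e^{\beta h(B)}P(B,B')=\sum_{B\in F,\,B'\notin F}e^{\beta h(B')}P(B',B) \tag{2}$$
holds on an open set, and hence for all positive parameters. By uniqueness of the stationary distribution, $F$ is not closed. So $\psi(B,B';\nu)>0$ for some $B\in F$, $B'\notin F$ and $\nu$.

Take $\lambda_1=1$, $\lambda_i=1/y$ for $i>1$, $|\mathcal C(\{j\})|=y$, and all other areas in $\mathcal S$ equal to $1$. As $y\to\infty$, we have $\Lambda=y+O(1)$, $h=y+O(1)$ on $F$, and $h=O(1)$ outside $F$. Every $\lambda_x$ is at least $1/y$.

The left side of (2) is therefore at least a constant times $y^{-\sum_x\nu_x}e^{(\beta-W)y}$. The right side is bounded, so $\beta\le W$. ∎

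## VI. Exact Gibbs Sampling in the Real Caches

In [1], the sampler runs on virtual caches, which the real caches copy over epochs of growing length. We now remove this step and work in continuous time.

A *lease* is a record of a request type and an expiry time. A lease of type $(i,s)$ *depends on* the copy of $i$ at BS $j$ if $j$ is the only BS in $s$ that holds $i$. A BS can check this from the caches of its neighbours.

> **Algorithm 3.** Start with any configuration and no leases.
>
> - On a hit of type $(i,s)$, open a lease of this type that expires $\beta$ time units later.
> - On a miss of type $(i,s)$, a uniformly chosen BS $j\in s$ downloads $i$ and picks $i'\in B_j$ uniformly. Suppose that *exactly one* lease depends on this copy of $i'$, and that it has type $(i',s')$. Then, with probability $\min\{1,|s|/|s'|\}$, replace $i'$ by $i$ and change the type of that lease to $(i,s)$, keeping its expiry time. In all other cases change nothing.

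**Theorem 5.** *Suppose that $|\mathcal C(\{j\})|>0$ for every $j$, and let $0<\beta<\infty$. Under Algorithm 3, the real cache configuration $R(\tau)$ satisfies*
$$\lim_{\tau\to\infty}\mathbf P(R(\tau)=B)=\pi_\beta(B)\qquad\text{for every }B\in\mathcal B.$$

*Proof:* See Appendix D. ∎

Thus the inverse temperature of [1] can be realized as the lifetime of a lease. No rate or area is estimated, and every download serves a miss.

## VII. Conclusion

We have compared the inverse temperature of Gibbsian caching with the time for which requests are remembered. Empirical Gibbs sampling is optimal on every network exactly when $\beta=o(W)$, and otherwise has worst-case ratio $1/2$. Exact memoryless sampling from disjoint windows is possible exactly when $\beta\le W$.

Several questions remain. (i) The worst-case loss for circular cells is not determined here. (ii) Theorem 2 uses $K=1$, and the constant for each fixed $K>1$ is open. (iii) Our results concern the long run at fixed $\beta$ and $W$. The time needed to reach this regime may be exponential in $W$, and the behaviour over shorter horizons needs a separate analysis.

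## Appendix A: Proof of Lemma 2

Multiply all intensities by $\Theta$. This multiplies all marginal rates and costs by $\Theta$. Generate the random choice at each update from an independent uniform variable.

For fixed $B,j,i'$, consider the event that the rule would move BS $j$ from its content $i$ to $i'$ at update $t$, if the configuration were $B$. This event depends only on the window and the uniform variable of update $t$. Its probability is $P_W(i,i';a(j,B))$. A union bound over the finitely many moves in (a) gives, uniformly in $t$,
$$\mathbf P\big(\Phi(V(t))<\Phi(V(t-1))\big)\le p_-:=e^{-\kappa(\rho)\alpha\Theta W+o(W)} .$$

Fix one sequence as in (b) for each $B$, not moving the isolated BS. Let $\ell$ bound the lengths of these sequences. Given $V(t)=B$ with $\Phi(B)<\Phi^*$, consider the following event. The $k$th move of the sequence is made at update $t+km$, for every $k$, and the isolated BS is chosen at all other updates up to $t+\ell m$.

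The windows of the updates $t+m,t+2m,\dots$ are disjoint and lie after update $t$. By Lemma 1, this event has conditional probability at least
$$p_+:=N^{-\ell m}e^{-D\Theta W-o(W)} .$$
With $C=\max\Phi-\min\Phi$, it follows that
$$\mathbf E\Phi(V(t+\ell m))-\mathbf E\Phi(V(t))\ge p_+\,\mathbf P(\Phi(V(t))<\Phi^*)-C\ell m\,p_- .$$
The time average of the left side tends to zero, because $\Phi$ is bounded. Since $m\le W$,
$$\mu_W(\Phi<\Phi^*)\le\exp\big(W[\ell\log N-\Theta(\kappa(\rho)\alpha-D)]+o(W)\big).$$
For sufficiently large $\Theta$, this tends to zero. ∎

## Appendix B: Proof of Theorem 2

The network contains many square grids of BSs, with users along the rows and the columns. A Latin square serves both groups. One busy BS will drive every grid into a configuration with constant rows, which serves essentially only the columns.

### 1. The network

Fix $q\ge10$ and put $\zeta=q^{-2}$. There are $q+1$ *ordinary* contents $0,1,\dots,q$ of intensity $1$, and one content $*$ of intensity $\zeta/2$. Set
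$$\rho=\frac1{1+2\zeta},\qquad\alpha=\frac{\zeta^2}4 .$$
Choose $H$ with $D:=16q^2/H<\kappa(\rho)\alpha$. Then choose an integer $L\ge2(H+4)/\zeta$.

The BSs are the *anchors* $A_0,\dots,A_q$, a busy BS $z$, one isolated BS, and $L$ identical *blocks*. Each block has:

- *workers* $u_{r,c}$, for $1\le r,c\le q$;
- *helpers* $v^e_{r,c}$, for $0\le r\le q$, $1\le c\le q$ and $e\in\{1,2\}$.

*Column* $c$ of a block consists of its workers and helpers with index $c$. *Row* $r$ consists of its workers with index $r$. The cells are unions of the following disjoint regions.

| Region | Area | Covered by |
|---|---|---|
| one per column | $1$ | that column |
| one per row | $1$ | that row |
| one per helper | $\zeta$ | that helper, all anchors except $A_0$ |
| one per helper $v^e_{r,c}$ with $r\ge1$ | $2\zeta$ | that helper, $u_{r,c}$, all anchors except $A_r$ |
| one for each $e$ | $4/\zeta$ | $z$, all anchors, the helpers with superscript $e$ in all blocks |
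| one | $H$ | $z$, all anchors except $A_0$ |
| one | $2H/\zeta-H$ | $z$, all anchors |
| one | $32L$ | all anchors |
| one | $1$ | the isolated BS |

The regions in the third and fourth lines have total area at most $6q(q+1)\zeta L\le7L$. The regions covered by $z$ have total area at most $L$. So the area outside the row and column regions is at most $41L$.

### 2. Marginal rates

For an anchor, an ordinary content held by no other anchor has marginal rate at least $32L$. An ordinary content held by another anchor has marginal rate at most $7L+H\le8L$. The content $*$ has marginal rate at most $(\zeta/2)\,40L\le8L$.

Say that the anchors are *in order* if they hold $q+1$ distinct ordinary contents. In that case, rename the ordinary contents so that $A_i$ holds $i$. This is legitimate because they are equally popular, and (a) and (b) concern only marginal rates.

Suppose the anchors are in order. For a given BS, let $\mathrm{col}_i$ indicate that no *other* BS of its column holds $i$. Define $\mathrm{row}_i$ likewise. The table gives the following rates, where $i$ is ordinary.

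**Worker $u_{r,c}$.** We have $a_*<1$ and
$$a_i=\mathrm{col}_i+\mathrm{row}_i+2\zeta\,\mathbf 1\{i=r\}\,\#\{e:v^e_{r,c}\text{ does not hold }r\}. \tag{3}$$

**Helper $v^e_{r,c}$.** We have
$$a_i=\mathrm{col}_i+\zeta\,\mathbf 1\{i=0\}+2\zeta\,\mathbf 1\{i=r\ge1,\ u_{r,c}\text{ does not hold }r\}, \tag{4}$$
$$a_*=2\cdot\mathbf 1\{\text{neither }z\text{ nor another helper with superscript }e\text{ holds }*\}+\eta, \tag{5}$$
where $\zeta^2/2\le\eta\le(1+3\zeta)\zeta/2<0.6\,\zeta$.

**BS $z$.** We have $a_0=H$ and $H\le a_*\le H+4$, and all other rates are zero. So its move to $*$ has cost zero, and its move to $0$ has cost at most $16/H$.

### 3. Condition (a)

Call a worker $u_{r,c}$ *settled* if it holds $r$. Call a block *trapped* if:

- all its workers are settled;
- all its helpers hold $0$ or $*$;
- for each $e$, at most one of its helpers with superscript $e$ holds $*$.

Let $\Phi$ be the number of trapped blocks if the anchors are in order, and $\Phi=-1$ otherwise. Then $\Phi^*=L$. A move that decreases $\Phi$ is of one of four kinds.

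1. An anchor moves while the anchors are in order. Then $a_i\ge32L$ and $a_{i'}\le8L$.
2. A worker of a trapped block moves. Every other ordinary content is held elsewhere in its column. By (3), $a_i\ge1+4\zeta$ and $a_{i'}\le1$.
3. A helper of a trapped block moves to a content in $\{1,\dots,q\}$. By (4) and (5), $a_i\ge\zeta^2/2$ and $a_{i'}=0$.
4. A helper of a trapped block moves from $0$ to $*$, while another helper with its superscript holds $*$. Then $a_i\ge\zeta$ and $a_{i'}<0.6\,\zeta$.

In each case $a_i>\alpha$ and $a_{i'}<\rho a_i$.

### 4. Condition (b)

Suppose first that $\Phi=-1$. Then some ordinary content is held by no anchor, and some anchor holds $*$ or shares its content with another anchor. A best response of that anchor increases the number of distinct ordinary contents among the anchors. Repeating this gives $\Phi\ge0$ at cost zero.

Now suppose that $0\le\Phi<L$. Move $z$ to $*$, and let every helper holding $*$ make a best response. Since $a_0\ge\zeta>a_*$, it takes an ordinary content. In a trapped block it takes $0$, so trapped blocks stay trapped.

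Choose a block that was not trapped. From now on only $z$ and the BSs of this block move. Each of the following two steps begins and ends with $z$ holding $*$ and no helper holding $*$.

The *target* of $v^e_{r,c}$ is $r$ if $r\ge1$ and $u_{r,c}$ is unsettled, and is $0$ otherwise.

**Step 1: the helpers of a column can be brought to their targets at cost zero, without moving a worker.**

Two of the $2(q+1)$ helpers of the column hold the same content. If some ordinary content is absent from the column, (4) shows that a best response of one of these two is an absent content. Repeat until all ordinary contents are present.

Next, suppose that some off-target helper is not the only holder of its content in the column. By (4), its best response is its target, and this move keeps all ordinary contents present. Repeat as long as possible.

Suppose that $d$ helpers remain off target. Each is the only holder of its content in the column, so they hold $d$ distinct contents. Let $i$ be one of these. No worker of the column holds $i$, so both $v^1_{i,c}$ and $v^2_{i,c}$ have target $i$. Neither holds $i$, because its only holder is off target. Hence at least $2d$ helpers are off target, which forces $d=0$.

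**Step 2: if the helpers of column $c$ are on target, an unsettled worker $u_{r,c}$ can be settled at cost at most $16/H$, without moving a settled worker.**

Every ordinary content is held by a helper or a settled worker of the column. Moreover, the two helpers of each unsettled worker hold its row index. So (3) reduces to $a_i=\mathrm{row}_i$ for every unsettled worker of the column.

A row has $q$ workers and there are $q+1$ ordinary contents, so at least two of these rates equal $1$. Each worker of the column that holds $r$ can therefore move, at cost zero, to an ordinary content other than $r$. After these moves, only $v^1_{r,c}$ and $v^2_{r,c}$ hold $r$ in the column.

Move $z$ to $0$, at cost at most $16/H$. Then move $v^1_{r,c}$ and $v^2_{r,c}$ to $*$. Both are best responses, since $a_*\ge2$ and their other rates are at most $1+2\zeta$.

The worker $u_{r,c}$ now has $a_r\ge1+4\zeta$, and its other rates are at most $1$. It settles by a best response. Finally, move $z$ back to $*$ and let the two helpers make best responses, which are ordinary contents. This completes Step 2.

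Alternate the two steps. After at most $q^2$ uses of Step 2, all workers of the block are settled. Step 1 in each column then sends all helpers to $0$, and the block is trapped. The total cost is at most $D$.

### 5. The hit rate

Lemma 2 gives $\mu_W(\Phi=L)\to1$ after a scaling of the intensities, which does not affect ratios of rates. We compute with the unscaled intensities, whose sum is at most $q+2$.

If the workers of every block form a Latin square, each row and each column serves at least $q$ ordinary contents. Hence
$$2q^2L\le h^*\le\Lambda\le(q+2)(2q+41)L .$$
If $\Phi(B)=L$, each row serves only one content. Hence
$$h(B)\le\big[q(q+2)+q+41(q+2)\big]L=(q^2+44q+82)L .$$
Taking $q$ large proves the theorem. ∎

## Appendix C: Proof of Theorem 1

### 1. The upper bound

If $\beta/W$ does not tend to zero, pass to a subsequence with $\beta/W\ge c_0>0$, and take $K=1$. If $a_{i'}$ is the unique largest rate, then $n_{i'}$ is the largest count with probability tending to $1$. It is then selected with probability at least $1/M$. So Algorithm 1 is responsive.

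Let $a_{i'}\le\rho a_i$ and $\theta=\min\{c_0,\frac12\log(1/\rho)\}$. Then
$$\phi_W(i'\mid i,n)\le\min\{1,e^{c_0(n_{i'}-n_i)}\}\le e^{\theta(n_{i'}-n_i)} .$$
Taking expectations and using $\rho e^\theta\le e^{-\theta}$ gives
$$W^{-1}\log P_W(i,i';a)\le a_{i'}(e^\theta-1)-a_i(1-e^{-\theta})\le-(1-e^{-\theta})^2a_i .$$
So the rule is reliable. By Theorem 2, the infimum is at most $1/2$.

### 2. The lower bound $1/2$

Fix any network. We may assume that $h$ is not constant. Let $g$ be the least positive difference between two values of $h$, and fix $0<\epsilon\le g/4$.

Call a window *good* if its counts by type satisfy $\sum_x|\nu_x/W-\lambda_x|\le\epsilon$. By the Chernoff bound, the probability $\delta_W$ that a window is not good is exponentially small in $W$. On a good window, the empirical hit rate of every configuration is within $\epsilon$ of the true one.

An update therefore fails to be a best response with probability at most $\delta_W+\binom MKe^{-\beta g/2}=o(1)$. Call $B$ *stable* if no single BS can increase $h$. Uniformly in $t$,
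$$\mathbf Eh(V(t+1))-\mathbf Eh(V(t))\ge\frac gN\,\mathbf P(V(t)\text{ is not stable})-o(1).$$
Averaging over $t$ shows that $\mu_W$ concentrates on stable configurations.

For stable $B$ and optimal $B^*$, the standard local search bound [18] reads
$$h^*\le h(B)+\sum_j\sum_{i\in B^*_j}a_i(j,B)\le h(B)+\sum_j\sum_{i\in B_j}a_i(j,B)\le2h(B).$$
The first inequality holds because every type served by $B^*$ but not by $B$ appears in the first double sum. The second is stability. The third holds because the last double sum counts only types served by $B$, each at most once.

### 3. Optimality when $\beta/W\to0$

Let $P_\beta$ be the transition matrix of the Gibbs sampler with the true rates. It is reversible for $\pi_\beta$, and its nonzero entries are at least $e^{-\beta\Lambda}/\big(N\binom MK\big)$. Algorithm 1 allows the same transitions. On a good window, its transition probabilities are within a factor $e^{2\beta\epsilon}$ of those of $P_\beta$.

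Along a further subsequence of the times defining $\mu_W$, the averages of $\mathbf P(V(t)=B,V(t+1)=B')$ converge to some $f(B,B')$. Both marginals of $f$ equal $\mu_W$, and
$$e^{-2\beta\epsilon}P_\beta(B,B')\big(\mu_W(B)-\delta_W\big)\le f(B,B')\le e^{2\beta\epsilon}P_\beta(B,B')\mu_W(B)+\delta_W. \tag{6}$$

Since $\beta=o(W)$, we have $\delta_We^{C\beta}\to0$ for every constant $C$. Some configuration has mass at least $1/|\mathcal B|$, and every other one is at most $N$ transitions away. Iterating the first inequality in (6) gives $\min_B\mu_W(B)\ge e^{-O(\beta)}$.

For large $W$, the stochastic matrix $f(B,B')/\mu_W(B)$ is therefore entrywise within a factor $e^{3\beta\epsilon}$ of $P_\beta$. Its stationary distribution is $\mu_W$.

We now use the Markov chain tree theorem [17]. For a finite irreducible chain, the stationary mass of $B$ is proportional to the sum, over spanning trees directed towards $B$, of the products of their transition probabilities. Each tree has $|\mathcal B|-1$ edges. So for every nonoptimal $B$,
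$$\mu_W(B)\le e^{6|\mathcal B|\beta\epsilon}\pi_\beta(B)\le e^{-\beta(g-6|\mathcal B|\epsilon)} .$$
Choosing $\epsilon<g/(6|\mathcal B|)$ completes the proof. ∎

## Appendix D: Proof of Theorem 5

The state is $(B,\xi)$, where $\xi=\{(x_1,t_1),\dots,(x_k,t_k)\}$ lists the types and remaining lifetimes of the leases. The rule preserves the property that $B$ serves every type in $\xi$.

Define a law $\Pi$ as follows. Draw $B$ from $\pi_\beta$. Then, for each served type $x$, draw the remaining lifetimes as an independent Poisson process of intensity $\lambda_x$ on $(0,\beta]$. With the leases listed by increasing lifetime, the density of $\Pi$ is
$$\frac{e^{\beta h(B)}}{Z_\beta}\,e^{-\beta h(B)}\prod_{l=1}^k\lambda_{x_l}=\frac1{Z_\beta}\prod_{l=1}^k\lambda_{x_l}. \tag{7}$$

Drive the system by two independent copies of the request process. Use only the hits of the first copy and only the misses of the second. All jump rates are unchanged, so the process has the same law.

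Between arrivals of the second copy, $B$ is constant. The leases of the served types then evolve as independent $M/D/\infty$ queues with service time $\beta$. This evolution preserves $\Pi$.

At each arrival of the second copy, a fixed Markov kernel is applied. Consider a replacement at BS $j$ that changes a lease from $x'=(i',s')$ to $x=(i,s)$. Its probability is
$$\frac{\lambda_x}{\Lambda}\cdot\frac1{|s|K}\cdot\min\Big\{1,\frac{|s|}{|s'|}\Big\}=\frac{\lambda_x}{\Lambda K\max\{|s|,|s'|\}}. \tag{8}$$

After the replacement, $x'$ is a miss. Exactly one lease depends on the new copy, because all earlier leases for $i$ were served without it. So the reverse replacement is allowed, and its probability is (8) with $\lambda_{x'}$ in place of $\lambda_x$.

The replacement keeps all lifetimes and multiplies (7) by $\lambda_x/\lambda_{x'}$. The kernel is therefore reversible for $\Pi$. Since it is applied at the times of an independent Poisson process, $\Pi$ is stationary.

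It remains to prove convergence. From any state, an interval of length $\beta$ without requests removes all leases. From a state without leases, BS $j$ can replace any $i'\in B_j$ by any $i\notin B_j$, through a request $(i',\{j\})$ followed by a request $(i,\{j\})$. With positive probability these are the only requests in an interval of length $2\beta$, both fall in its first half, and the replacement is made. No lease then remains.

At most $NK$ such replacements lead to a fixed configuration $B^0$. So the state after time $(2NK+1)\beta$ equals $(B^0,\emptyset)$ with probability bounded away from zero, uniformly in the initial state. This is Doeblin's condition, and the law of the state converges to $\Pi$ in total variation. The $B$-marginal of $\Pi$ is $\pi_\beta$. ∎
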